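# Input Tail Uncertainty in Rare-Event Estimation: Sharp Truncation Levels and Data Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $p$ that a sum of $n$ i.i.d. inputs exceeds a high level when the input distribution is only partly known. Huang, Lam and Liu gave sufficient conditions for a truncation of the input tail to be harmless or harmful, and derived heuristic data sizes from them. We give necessary and sufficient conditions on both the truncation level and the data size $N$. At a level linear in $n$, the empirical distribution has vanishing relative error exactly when $N\gg n/p$ for regularly varying tails, lognormal tails and Weibull tails of shape at most $1/2$, and exactly when $N\gg n^2$ for normal inputs. We also find the threshold for the other Weibull shapes and for every light tail whose exponential tilt has finite variance. In all these cases no nonparametric estimator needs less data. Finally, we remove the tail assumptions. For every input with finite variance, one statistic determines the required data size up to a factor $\log\log N$, and resampling without replacement is optimal up to that factor.

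## 1. Introduction.

Probabilities of ruin, overload and other rare events are usually computed from a model whose inputs are fitted to data. The data say least about the input tails, which may be what causes the event. It therefore matters how much must be known about the inputs before the output can be trusted.

Huang, Lam and Liu [10] studied this problem for $p=P(S_n>\gamma)$, where $S_n$ is a sum of $n$ i.i.d. inputs. Their main theorems concern truncation of the input at a level $u$. Take $\gamma=nb$ with $b$ above the mean. For regularly varying tails, they show that truncation destroys the estimate if $u=O(n/\sqrt{\log n})$ and is harmless if $u\gg n^\beta$ for some $\beta>1$. For light tails, they show that a suitable multiple of $\log n$ is enough, without a converse. Lognormal and heavy Weibull tails are treated only numerically. They then set $u$ equal to the sample maximum to obtain data sizes, and note that this step is not rigorous. Three questions remain.

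1. *Exactly which truncation levels preserve the rare-event probability?*
2. *Exactly how much data does the empirical distribution need, and can another estimator use less?*
3. *What determines the data size when nothing is assumed about the shape of the tail?*

Theorems 1 and 2 answer Question 1. They give the effect of truncation uniformly in $u$, and they contain Theorems 1–3 of [10] under weaker assumptions.

Theorems 5 and 6 answer Question 2. The true thresholds differ from the heuristic ones in both directions. Normal inputs need only $N\gg n^2$, in place of $n^{c\log n}$. For exponential inputs of rate $\lambda$, the proposed size $n^{\lambda b}$ is too small when $\lambda b<2$. The rule $N\gg n/p$, recommended in [10] for heavy tails, is exact up to Weibull shape $1/2$ and conservative beyond it.

Our main result, Theorem 3, answers Question 3 up to a factor $\log\log N$. The data size is governed by a weighted sum of the reciprocal tail probabilities of the ordered summands, under the law conditioned on the rare event. Truncation sees only the first term of this sum. Theorem 4 gives a distribution-free regime in which that term alone decides.

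We now relate these results to other work. Where $p$ is asymptotic to the probability of one big jump, Theorem 1 follows from the conditional limit theorem of [2]. The asymptotics of $p$ for heavy Weibull tails go back to [12], and fluctuations of the big jump for lattice laws of this type are studied in [1]. Censored regularly varying sums are treated in [8]. Thus Theorem 1 mainly puts a known mechanism in the form we need. Likewise, Lemma 1 below is a triangular-array version of [3] that extends Lemma 1 of [10].

On the statistical side, [13, 15] study relative errors of bootstrap tail approximations for a sample mean. The role of twice the tilt in estimating a moment generating function appears in [9, 14]. For importance sampling, [7] and [4] characterize the sample size through a likelihood ratio under the target law. Our criterion has a similar form, but it concerns a statistic of growing degree $n$ and comes with a lower bound for all estimators. The proofs use truncated second moments and Le Cam's two-point method. They also swap coordinates between two points of a half-space, an idea used in [11].

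Section 2 treats truncation and Section 3 treats data. The proofs are in the appendix. Limits are taken as $n\to\infty$, and $a_n=\omega(b_n)$ means $a_n/b_n\to\infty$. We write $\bar F=1-F$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The constant $C$ may change from line to line.

## 2. Setting and Theory.

Let $X,X_1,\dots,X_n$ be i.i.d. with law $F$. Let $S_n$ and $M_n$ be the sum and the maximum of $X_1,\dots,X_n$. Put $p(G)=P_G(S_n>\gamma)$, and assume $p=p(F)>0$. Let $Q$ be the conditional probability given $S_n>\gamma$. For $F(u)>0$, let $\tilde F_u$ be the law of $X$ given $X\le u$. Then

$$p(\tilde F_u)/p=Q(M_n\le u)/F(u)^n,\tag{1}$$

and this ratio is nondecreasing in $u$ by stochastic ordering. An approximation of $p$ is *reliable* if its ratio to $p$ tends to 1, in probability if it is random.

### 2.1. Heavy-Tailed Case.

**Assumption H.** $X$ has mean $\mu$ and variance $\sigma^2<\infty$. Also $\bar F(\mu+t)\sim e^{-R(t)}$, where $R$ has a continuous derivative $r>0$ satisfying one of the following.

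- (H1) $tr(t)\to\alpha\in(2,\infty)$.
- (H2) $tr(t)\to\infty$, $r$ is continuously differentiable, and $tr'(t)/r(t)\to k-1$ for some $k\in[0,1)$.

By Karamata's representation, (H1) is regular variation of $\bar F$ with index $-\alpha$. Case (H2) includes the lognormal law, with $k=0$, and the Weibull law of any shape $k<1$.

Put $x=\gamma-n\mu$ and $\nu=\sigma\sqrt n\,r(x)$. We also need a centering $y$ for the big jump. Under (H1) let $y=x$. Under (H2) let $y\sim x$ solve

$$y+(n-1)\kappa'(r(y))=x,\qquad \kappa(\lambda)=\log E[e^{\lambda(X-\mu)}\mid X-\mu\le x].\tag{2}$$

The proof shows that this solution exists and is unique. Put $q=e^{-R(y)}$.

**Theorem 1 (Exact effect of truncation for heavy tails).** *Suppose Assumption H holds, $x\to\infty$ and $nR(x)=o(x^2)$. Let $Z$ be standard normal and $W$ an independent standard exponential variable. Then, uniformly in $u$,*

$$\frac{p(\tilde F_u)}{p}=P\Big(\nu Z+W\le\log\frac{q}{\bar F(u)}\Big)+o(1).\tag{3}$$

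*Hence $p(\tilde F_u)$ is reliable if and only if $\log(q/\bar F(u))=\omega(1+\nu)$. Moreover, $\log(nq/p)=(\frac12+o(1))\nu^2+o(1)$.*

The conditions on $x$ always hold for $\gamma=nb$ with $b>\mu$. Under (H1) they reduce to $x=\omega(\sqrt{n\log n})$, as in [10]. In that case $\nu\to0$, and at $u=\mu+zx$ the ratio tends to $(1-z^{-\alpha})_+$. So the estimate is negligible for all $u\le\mu+x$, and it is reliable exactly when $u-\mu=\omega(x)$.

### 2.2. Light-Tailed Case.

**Assumption L.** $\gamma=nb$, and there is $\theta^*>0$ with $0<E[(X-b)^2e^{\theta^*X}]<\infty$ and $E[(X-b)e^{\theta^*X}]=0$.

This allows $\theta^*$ to lie on the boundary of the domain of the moment generating function. It puts no condition on the left tail or on lattice structure. Define

$$Y=e^{\theta^*X}/Ee^{\theta^*X},\qquad I=\theta^*b-\log Ee^{\theta^*X}.$$

Then $I=E[Y\log Y]>0$, and $Y\ge e^I$ on $\{X\ge b\}$.

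**Theorem 2 (Exact effect of truncation for light tails).** *Under Assumption L, uniformly in $u\ge b$,*

$$p(\tilde F_u)/p=\exp\big(-nE[Y-1;X>u]\big)+o(1).\tag{4}$$

*Hence $p(\tilde F_u)$ is reliable if and only if $nE[Y;X>u]\to0$.*

**Example 1.** For exponential inputs, $E[Y;X>u]=e^{-u/b}$, so the condition is $u-b\log n\to\infty$. For $N(\mu,\sigma^2)$ inputs it is $n\bar\Phi((u-b)/\sigma)\to0$, where $\bar\Phi$ is the standard normal tail. This already holds at $u=b+\sigma\sqrt{2\log n}$.

## 3. From Truncation Level to Data Size.

We now observe $N=N(n)\to\infty$ i.i.d. draws from $F$, with empirical distribution $\hat F_N$. The plug-in estimator $\hat p=p(\hat F_N)$ resamples with replacement. Its counterpart without replacement, $\check p$, is the fraction of $n$-element subsets of the data whose sum exceeds $\gamma$. We set $\check p=0$ if $N<n$. Table 1 compares our conclusions with those of [10].

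**Table 1.** Conditions for reliability at $\gamma=nb$, $b>\mu$.

| Input | Sufficient $u$ in [10] | Exact condition on $u$ | Heuristic $N$ in [10] | Exact condition on $N$ |
|---|---|---|---|---|
| Regularly varying | $\omega(n^\beta)$, $\beta>1$ | $u=\omega(n)$ | $(n/p)^\beta$ | $N=\omega(n/p)$ |
| Lognormal; Weibull, $k\le\frac12$ | none | $\bar F(u)=o(p/n)$ | $n/p$ (recommended) | $N=\omega(n/p)$ |
| Weibull, $\frac12<k<1$ | none | $\log\frac q{\bar F(u)}=\omega(n^{k-1/2})$ | $n/p$ (recommended) | $\log(Nq)=\omega(n^{k-1/2})$ |
| Exponential, $\lambda b\neq2$ | $c\log n$, $c>b$ | $u=b\log n+\omega(1)$ | $n^{\lambda b}$ | $N=\omega(n^{\max(2,\lambda b)})$ |
| Normal | $c\log n$ | $n\bar\Phi(\frac{u-b}\sigma)\to0$ | $n^{c\log n}$ | $N=\omega(n^2)$ |

### 3.1. Arbitrary Input Distributions.

Write $X_i=F^{-1}(1-V_i)$, where the *ranks* $V_i$ are i.i.d. uniform on $(0,1)$. If $F$ is continuous, then $V_i=\bar F(X_i)$. With $V_{(1)}\le\dots\le V_{(n)}$, define the *tail energy*

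$$\mathcal E=\sum_{i,j=1}^n\frac1{\max(V_i,V_j)}=\sum_{i=1}^n\frac{2i-1}{V_{(i)}}.\tag{5}$$

For lower bounds we need alternatives to $F$. A *thinning* is a sequence of laws $G_n$, stochastically smaller than $F$, with

$$\chi^2(G_n\|F):=\mathrm{Var}_F(dG_n/dF)=O(1/N).$$

Examples are $F$ itself and $\tilde F_u$ with $\bar F(u)=O(1/N)$. We compare five properties of the sequence $N$, where $o_Q$ refers to convergence in $Q$-probability.

- **(P)** $\hat p$ is reliable.
- **(U)** $\check p$ is reliable.
- **(A)** Some estimator is reliable for $p(G_n)$, with data from $G_n$, for every thinning $G_n$.
- **(E)** $\mathcal E=o_Q(N)$.
- **(T)** $1/V_{(1)}=o_Q(N)$.

The estimator in (A) may depend on $F$, so (A) is a weak demand on a nonparametric method. Property (T) makes the heuristic of [10] precise. For continuous $F$ and $n=o(N)$, it says that truncation at $\bar F(u)=K/N$ is reliable for every fixed $K$.

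**Theorem 3 (Data size for an arbitrary distribution).**

**(1)** *For all $F,n,\gamma,N$ and all $\epsilon>0$,*

$$E|\check p/p-1|\le4\sqrt\epsilon+2Q(\mathcal E>\epsilon N).\tag{6}$$

*The implications (E) $\Rightarrow$ (U) $\Rightarrow$ (A) always hold.*

**(2)** *Suppose $F$ is fixed, $E(X^+)^2<\infty$, and $\gamma\ge nb$ for a constant $b>EX$. Alternatively, let $F$ and $\gamma$ vary arbitrarily with $n$ and suppose $n^2=o(N)$. Then (A) implies both (T) and $\mathcal E=o_Q(N\log\log N)$.*

Thus, if any estimator works with $N$ observations in the sense of (A), then $\check p$ works with $\lceil N\log\log N\rceil$ observations. We do not know the smallest possible factor, and we make no claim about $\hat p$ in this generality. In the next three theorems the factor disappears and $\hat p$ is covered.

**Theorem 4 (When data act as a truncation).** *Let $F$ and $\gamma$ vary arbitrarily with $n$. If $n^2=o(N)$ and $\log(1/p)=O(\log(N/n^2))$, then (P), (U), (A), (E) and (T) are equivalent.*

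### 3.2. Heavy-Tailed Case.

**Theorem 5 (Exact data size for heavy tails).** *Suppose Assumption H holds and $\gamma=nb$ with $b>\mu$. Then each of (P), (U), (A) and (E) is equivalent to*

$$\log(Nq)=\omega(1+\nu).\tag{7}$$

*If $\nu=O(1)$, this is $N=\omega(n/p)$. Under (H1), if $Np/n\to\tau\in(0,\infty)$, then $\hat p/p$ converges in law to $\mathrm{Poisson}(\tau)/\tau$.*

**Example 2.** For regularly varying and lognormal tails, $\nu\to0$. For Weibull tails, $\nu=\Theta(n^{k-1/2})$. When $k>1/2$, the size $N=(n/p)e^{-c\nu^2}$ suffices for $c<1/2$ and fails for $c>1/2$. The saving arises because the other summands carry part of the excess, so the jump that the data must reveal is smaller.

The Poisson limit is consistent with the experiments in [10, Section 4.2.2]. There $n=50$, $p\approx10^{-5}$ and $N=10^6$, so the limit has an atom $e^{-0.2}\approx0.82$ at zero. For the heaviest tails, they report relative errors near $-1$ in over 75% of the runs.

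### 3.3. Light-Tailed Case.

Let $\bar Y$ be the average of $Y$ over the data.

**Theorem 6 (Exact data size for light tails).** *Under Assumption L, each of (P), (U), (A) and (E) is equivalent to*

$$D:=nE[Y\min(1,nY/N)]\to0.\tag{8}$$

*If $D=O(1)$, then $\log(\hat p/p)=n(\bar Y-1)+o_P(1)$.*

**Example 3.** If $Ee^{2\theta^*X}<\infty$, as for normal or bounded inputs, then (8) is $N=\omega(n^2)$. When $N/n^2\to\tau\in(0,\infty)$, the variable $\log(\hat p/p)$ converges in law to $N(0,\mathrm{Var}(Y)/\tau)$.

**Example 4.** For exponential inputs of rate $\lambda$, $Y$ is Pareto with index $\lambda b/(\lambda b-1)$. Condition (8) becomes $N=\omega(n^2)$ if $\lambda b<2$, $N=\omega(n^2\log n)$ if $\lambda b=2$, and $N=\omega(n^{\lambda b})$ if $\lambda b>2$.

## Appendix. Proofs.

### Proof of Theorem 1.

Shift $X$ so that $\mu=0$. Put $k=0$ under (H1) and $\alpha=\infty$ under (H2), and fix $k'\in(k,1)$. Karamata's theorem gives $tr(t)/R(t)\to k$. So $R(t)/t^{k'}$ decreases on some $[t_0,\infty)$, and

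$$tR(x)/x\le(t/x)^{1-k'}R(t),\qquad t_0\le t\le x.\tag{9}$$

Also $R(t)/\log t\to\alpha$, so $E[X^2e^{\beta R(X^+)}]<\infty$ for $\beta<1-2/\alpha$. Consequently, if $0<c\le1$ and $Kc^{1-k'}<1-2/\alpha$, then for large $x$ the variables

$$X^2e^{\lambda X^+}1\{X\le cx\},\quad 0\le\lambda\le KR(x)/x,\quad\text{have a common integrable bound.}\tag{10}$$

Since $n=o(x^2)$, we have $F(x/2)^n\to1$. By the central limit theorem, for large $n$,

$$p\ge n\bar F(x)P(S_{n-1}\ge0,\ M_{n-1}\le x)\ge n\bar F(x)/3.$$

We will prove the formula for $\log(nq/p)$, that $Q(M_n\le x/2)\to0$, and that

$$\sup_z\big|Q(R(M_n)-R(y)\le z)-P(\nu Z+W\le z)\big|\to0.\tag{11}$$

The density of $\nu Z+W$ is at most 1, so (1) and (11) give (3) for $u\ge x/2$. For smaller $u$, both sides are $o(1)$ by monotonicity. The reliability criterion follows from (3).

*Case (H1).* We use Nagaev's theorem: with mean zero, finite variance and a regularly varying right tail with $\alpha>2$, one has $p\sim n\bar F(x)$ for $x=\omega(\sqrt{n\log n})$. See [5, Chapter 4] and [8, (6)]. For $z>1$,

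$$n\bar F(zx)\,P(S_{n-1}>(1-z)x,\ M_{n-1}\le zx)\le P(S_n>x,\ M_n>zx)\le n\bar F(zx).$$

Hence $Q(M_n>zx)\to z^{-\alpha}$. As $\nu\to0$, all three claims follow.

*Case (H2).* Choose $\delta\in(0,1]$ with $(1+\delta)k<k'$. Take a small $\eta\le\delta/8$, and put $a=(1-\eta)x$ and $J=[a,(1+\eta)x]$. For small $\eta$ and large $n$, we have $r\le k'R(x)/x$ on $J$.

By (10) with $c=1$ and $K=k'$, the exponential tilts of $\tilde F_x$ by $\lambda\in[0,k'R(x)/x]$ have uniformly integrable squares, and $\kappa''(\lambda)\to\sigma^2$ uniformly. Also $\kappa'(0)=O(1/x)$. On $J$, the left side of (2) therefore equals $y+o(x)$ and has derivative $1+o(1)$. So (2) has a unique solution in $J$, and $y\sim x$.

Put $\theta=r(y)$. Then $\theta x\to\infty$, $n\theta/x\to0$, and $|r'|\le2\theta/x$ on $J$. Thus

$$|R(y+z)-R(y)-\theta z|\le\theta z^2/x,\qquad y+z\in J.\tag{12}$$

Three events have probability $o(p)$.

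- Choose $K>1$ with $K(1-\eta)^{1-k'}<1$, and let $\lambda=KR(x)/x$. By (10), $E[e^{\lambda X};X\le a]\le1+C\lambda^2$. Hence $P(S_n>x,M_n\le a)\le e^{-(K-o(1))R(x)}=o(p)$.
- Since $tr(t)\to\infty$, $P(M_n>(1+\eta)x)=o(n\bar F(x))$.
- By (9), two inputs exceed $a$ with probability at most $n^2\bar F(a)^2\le Cn^2e^{-2(1-\eta)R(x)}$. This is $o(p)$ because $\log n=o(R(x))$.

Let $S'$ be a sum of $n-1$ independent draws from $\tilde F_x$, independent of $X$, and put $T=x-y-S'$. Uniformly in $u\in J$,

$$P(S_n>x,\ M_n\le u)=(1+o(1))\,nP\big(\max(a,y+T)<X\le u\big)+o(p).$$

Tilt the summands of $S'$ by $\theta$. Then $E_\theta T=0$ by (2), and $T/\sqrt n\Rightarrow\sigma Z$ by Lindeberg's theorem. The change of measure gives $nP(\max(a,y+T)<X\le u)=c_nE_\theta h_u(T)$, where

$$c_n=nq\,e^{-(n-1)(\theta\kappa'(\theta)-\kappa(\theta))},\qquad h_u(T)=e^{\theta T+R(y)}\big(\bar F(\max(a,y+T))-\bar F(u)\big)_+.$$

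For $|T|=O(\sqrt n)$, (12) gives $h_u(T)=(1-e^{-\theta(u-y-T)})_++o(1)$ when $\theta(u-y-T)$ is bounded. Monotonicity in $u$ makes this uniform over $u\in J$.

For every $T$, (12) gives $h_u(T)\le2\exp(\theta\min(|T|,2\eta x)^2/x)$. We have $\log E_\theta e^{\pm\lambda T}\le n\sigma^2\lambda^2$ for $0\le\lambda\le\delta\theta$. Taking $\lambda=4\theta z/x$ yields

$$P_\theta(|T|\ge z)\le2e^{-3\theta z^2/x},\qquad 0\le z\le2\eta x.$$

So $h_u(T)$ is bounded in $L^2$. It follows that, uniformly in $u\in J$,

$$E_\theta h_u(T)=P(y+\sigma\sqrt nZ+W/\theta\le u)+o(1).$$

At $u=(1+\eta)x$ this gives $c_n\sim p$. That is the formula for $\log(nq/p)$, since $\theta\kappa'(\theta)-\kappa(\theta)\sim\sigma^2\theta^2/2$ and $\theta\sim r(x)$. It also shows that the $Q$-law of $\theta(M_n-y)$ is at Kolmogorov distance $o(1)$ from the law of $\nu Z+W$. Finally, (12) gives $R(M_n)-R(y)=\theta(M_n-y)+o_Q(1)$, which proves (11). $\square$

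The light-tailed results rest on the following lemma. For a law $G$ with $E_GY<\infty$, let $H_G$ be the law of $X-b$ under $Y\,dG/E_GY$. Thus $H_F$ has mean zero and variance $s^2\in(0,\infty)$.

**Lemma 1 (Stability of the exact asymptotics).** *Suppose Assumption L holds. Let $G_n$ be laws on the support of $F$ such that $H_{G_n}\Rightarrow H_F$ and the second moments converge. Let $m_n$ be the mean of $H_{G_n}$. Then*

$$p(G_n)/p=(E_{G_n}Y)^n\big(e^{-nm_n^2/(2s^2)}+o(1)\big).\tag{13}$$

*Also $p=\Theta(e^{-nI}/\sqrt n)$, and $P(S_{n-j}>nb-z)\le Cp\,e^{\theta^*z}$ for $j=1,2$, all real $z$ and large $n$.*

### Proof of Lemma 1.

Let $w(z)=e^{-\theta^*z}1\{z>0\}$ and $\Lambda_n=s\sqrt{2\pi n}\,H_{G_n}^{*n}$. A change of measure gives

$$p(G_n)=(E_{G_n}Y)^n\,\frac{e^{-nI}}{s\sqrt{2\pi n}}\int w\,d\Lambda_n.$$

Let $\varphi_n$ be the characteristic function of $H_{G_n}$ after centering, and $\varphi$ that of $H_F$. Uniform integrability of the squares gives $\varphi_n(t/\sqrt n)^n\to e^{-s^2t^2/2}$. It also gives $|\varphi_n(t)|\le e^{-s^2t^2/4}$ on a fixed neighborhood of zero for large $n$. Moreover, $\varphi_n\to\varphi$ locally uniformly. Hence, whenever $|\varphi(t)|<1$ for $0<|t|\le T$,

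$$\sqrt n\int_{-T}^T|\varphi_n(t)^n-e^{-ns^2t^2/2}|\,dt\to0.\tag{14}$$

By passing to subsequences, we may assume that $e^{-nm_n^2/(2s^2)}\to c\in[0,1]$.

Suppose $F$ is non-lattice. We follow the method of [6, Chapter 10]. The function $f(z)=e^{i\omega z}(\sin(\delta z)/(\delta z))^2$ has a continuous, compactly supported Fourier transform. So (14) gives $\int f\,d\Lambda_n\to c\int f\,dz$ for all $\omega$ and $\delta>0$. By Lévy's continuity theorem, $\Lambda_n\to c\,dz$ vaguely. Applying (14) to translates of $f$ with $\omega=0$ gives $\sup_z\Lambda_n[z,z+1]\le C$. Therefore $\int w\,d\Lambda_n\to c/\theta^*$.

Suppose instead that $H_F$ lives on $z_0+h\mathbb Z$ with maximal span $h$. Fourier inversion and (14) with $T=\pi/h$ give

$$\Lambda_n\{z\}=he^{-(z-nm_n)^2/(2ns^2)}+o(1)$$

uniformly on $nz_0+h\mathbb Z$. Thus $\int w\,d\Lambda_n=(c+o(1))\,h\sum_{z\in nz_0+h\mathbb Z}w(z)$. The sum is bounded away from zero and infinity and does not depend on $G_n$.

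In both cases, comparison with $G_n=F$ proves (13) and the order of $p$. For $G_n=F$, the bound on $\Lambda_n[z,z+1]$ also gives $P(S_n>nb+t)\le Ce^{-nI-\theta^*t}/\sqrt n$ for all $t$. Using this with $n-j$ in place of $n$ proves the last claim. $\square$

### Proof of Theorem 2.

Take any sequence $u\ge b$ and put $\Delta=E[Y-1;X>u]$. Then

$$(1-e^{-I})E[Y;X>u]\le\Delta\le E[Y;X>u],\qquad E_{\tilde F_u}Y=1-\Delta/F(u).$$

We argue along subsequences. If $\Delta$ stays away from zero, Chernoff's bound gives $p(\tilde F_u)/p\le C\sqrt n(1-\Delta)^n\to0$, and (4) holds.

If $\Delta\to0$, then $F(u)\to1$ and Lemma 1 applies to $G_n=\tilde F_u$. When $n\Delta\to\infty$, both sides of (4) tend to zero. When $n\Delta=O(1)$, the Cauchy–Schwarz inequality gives

$$nm_n^2\le CnE[Y;X>u]\,E[(X-b)^2Y;X>u]\to0,$$

and (13) gives (4). The criterion follows, since $p(\tilde F_u)=0$ for $u<b$. $\square$

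### Proof of Theorem 3.

Let $A\subset(0,1)^n$ be the set of rank vectors for which $S_n>\gamma$. It is symmetric and has volume $|A|=p$. Lowering a coordinate of a point of $A$ keeps it in $A$. Under $Q$, the rank vector $V$ is uniform on $A$.

For a rank vector $v$ and $t>0$, put $\xi_v(t)=\#\{i:v_i\le t\}$ and $\zeta_v(t)=\xi_v(t)/t$. In $L^2(0,\infty)$,

$$\langle\zeta_v,\zeta_w\rangle=\sum_{i,j}\frac1{\max(v_i,w_j)},\qquad \mathcal E(v)=\|\zeta_v\|^2\ge n^2.$$

**(1)** Inequality (6) is trivial unless $\epsilon\le1/4$ and $n^2\le\epsilon N$, so assume both. Put

$$B=A\cap\{\mathcal E\le\epsilon N\},\qquad B'=A\cap\{\mathcal E\le2\epsilon N\}.$$

Let $\check p_B$ be the fraction of $n$-element subsets of the data whose ranks lie in $B$. Then $E|\check p-p|\le2|A\setminus B|+(\mathrm{Var}\,\check p_B)^{1/2}$.

Let $b_k(v_1,\dots,v_k)$ be the integral of $1_B$ over the last $n-k$ coordinates, and define $b_k'$ from $B'$ in the same way. Two independent random $n$-element subsets share exactly $k$ indices with probability at most $\binom nk(n)_k/(N)_k\le2(n)_k^2/(k!N^k)$. Hence

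$$\mathrm{Var}\,\check p_B\le\sum_{k=1}^n\frac{2(n)_k^2}{k!N^k}\int b_k^2.$$

Lowering each coordinate by a factor of at most 2 maps $B$ into $B'$. So, with the probability kernel $\rho(v,w)=(2/v)1\{v/2\le w\le v\}$,

$$b_k(v)\le\int b_k'(w)\prod_{i\le k}\rho(v_i,w_i)\,dw.$$

Since $\int\rho(v,w)\rho(v,w')\,dv\le2/\max(w,w')$, we obtain

$$(n)_k^2\int b_k^2\le2^k(n)_k^2\int_{B'\times B'}\prod_{i\le k}\frac1{\max(w_i,w_i')}\le2^k\int_{B'\times B'}\langle\zeta_w,\zeta_{w'}\rangle^k\le(4\epsilon N)^kp^2.$$

For the middle step, expand the $k$th power, keep the terms with distinct indices in each vector, and use the symmetry of $B'$. The last step is Cauchy–Schwarz. Thus $\mathrm{Var}\,\check p_B\le2(e^{4\epsilon}-1)p^2\le16\epsilon p^2$. This proves (6), and with it (E) $\Rightarrow$ (U).

For a thinning $G_n$ and any event $\Omega$ determined by the data, Cauchy–Schwarz gives

$$P_{G_n}(\Omega)^2\le(1+\chi^2(G_n\|F))^NP_F(\Omega)\le CP_F(\Omega).\tag{15}$$

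So if an estimator is reliable under $F$, its ratio to $p$ also tends to 1 under $G_n$. It follows that (A) is equivalent to

$$p(G_n)/p\to1\quad\text{for every thinning}.\tag{16}$$

For the converse direction, use the constant estimator $p$.

Now assume (U). Since $E_{G_n}\check p=p(G_n)$, Fatou's lemma gives $\liminf p(G_n)/p\ge1$. Stochastic ordering gives $p(G_n)\le p$. Hence (A) holds.

**(2)** Assume (16). A thinning defined along a subsequence is extended by $G_n=F$.

*Part I: $n^2=o(N)$.* This needs proof only under the first set of hypotheses. Choose $L$ so that $X_L=\max(X,-L)$ has mean below $b$, and let $dG_n/dF\propto e^{-X_L/n}$. Then $\chi^2(G_n\|F)=O(n^{-2})$, and Jensen's inequality gives $p(G_n)\le p\,e^{EX_L-b}$. Along a subsequence with $N=O(n^2)$, this would contradict (16).

*Part II: perturbing the ranks.* Give the ranks a nondecreasing density $g$ with $\int(g-1)^2=O(1/N)$. This induces a thinning with $p(G_n)/p=E_Q\prod_ig(V_i)$. Taking $g$ uniform on $(K/N,1)$ proves (T).

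Next let $f=f_n\ge0$ with $\|f\|\le1$, and put $\phi(v)=N^{-1/2}\int_v^\infty f(t)\,dt/t$. The dual Hardy inequality gives $\|\phi\|\le2N^{-1/2}$. Thus $g=e^{-\phi}/\int_0^1e^{-\phi}$ is admissible, and $(\int_0^1e^{-\phi})^n\to1$ because $n^2=o(N)$. So $E_Qe^{-\sum_i\phi(V_i)}\to1$. Since $\sum_i\phi(V_i)=\langle f,\zeta_V\rangle/\sqrt N$ and the sequence $f_n$ was arbitrary,

$$\sup_{f\ge0,\ \|f\|\le1}Q\big(\langle f,\zeta_V\rangle>\epsilon\sqrt N\big)\to0\quad\text{for every }\epsilon>0.\tag{17}$$

*Part III: comparing two copies.* Let $V,V'$ be independent and uniform on $A$, and let $\ell=8\log N$. We claim that, with probability tending to 1,

$$\xi_{V'}(t)\le3\xi_V(t)+\ell\quad\text{for all }t.\tag{18}$$

A *swap* exchanges $v_i$ and $v_i'$ for all $i$ in some index set. Swaps preserve volume. Let $\mathcal O$ be the set of pairs in $(1/N,1)^{2n}$ that some swap moves into $A\times A$. It is invariant under swaps. The total of the $2n$ inputs exceeds $2\gamma$ on $\mathcal O$, so every pair in $\mathcal O$ has a member in $A$.

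We first bound $|\mathcal O|$. Let $A_k$ be the set of vectors that lie in $A$ once coordinate $k$ is reset to $1/N$. Then $A_k\cap\{v_k\le1/N\}\subset A$, so $|A_k|\le Np$.

For $(v,v')\in\mathcal O$, let $(v^k,v'^k)$ be the result of swapping the first $k$ coordinates. Say $v\in A$; the other case is symmetric. Since $v'^n=v$, there is a least $k\ge1$ with $v'^k\in A$, and then $v^{k-1}\in A$. The vectors $v^k$ and $v^{k-1}$ differ only in coordinate $k$, so $(v^k,v'^k)\in A_k\times A_k$. Hence $|\mathcal O|\le nN^2p^2$.

Now apply a uniformly random swap to a fixed pair. For each $t$, the total $m=\xi_v(t)+\xi_{v'}(t)$ is unchanged, and $\xi_{v'}(t)-\xi_v(t)$ becomes a sum of at most $m$ independent signs. Inequality (18) fails at $t$ only if this sum exceeds $(m+\ell)/2$. By Hoeffding's inequality, this has probability at most $e^{-(m+\ell)^2/(8m)}\le N^{-4}$.

Only $2n$ values of $t$ matter. So the part of $\mathcal O$ where (18) fails has volume at most $2nN^{-4}|\mathcal O|=o(p^2)$. By (T), $(V,V')\in\mathcal O$ with probability tending to 1. This proves the claim.

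*Part IV: bounding the energy.* Put $t_1=(\log N)^3/N$. Let $f$ be $\zeta_{V'}1_{(t_1,\infty)}$ divided by its norm. It is independent of $V$, so (18) and (17) give, with probability tending to 1,

$$\|\zeta_{V'}1_{(t_1,\infty)}\|=\langle f,\zeta_{V'}\rangle\le3\langle f,\zeta_V\rangle+\ell/\sqrt{t_1}=o_P(\sqrt N).$$

Hence $(t_1,\infty)$ contributes $o_Q(N)$ to $\mathcal E=\int\zeta_V^2$.

Next apply (17) with $f$ proportional to $t^{-1/2}1_{(1/N,2t_1)}$. This gives

$$\Gamma:=\int_{1/N}^{2t_1}\xi_V(t)t^{-3/2}\,dt=o_Q\big(\sqrt{N\log\log N}\big).$$

As $\xi_V$ is nondecreasing, integration over $(t,2t)$ shows that $\xi_V(t)t^{-1/2}\le2\Gamma$ on $(1/N,t_1)$. So this interval contributes at most $2\Gamma^2$ to $\mathcal E$. By (T), the interval $(0,1/N]$ contributes nothing with probability tending to 1. $\square$

### Proof of Theorem 4.

Put $\varrho=n^2/N$, and fix an integer $m\ge1$ with $p\ge\varrho^m$ for large $n$. For $a>0$ define

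$$\mathcal E_a=\sum_{i,j}\frac1{\max(V_i,V_j,a)}=\int_a^\infty\xi_V(t)^2\,\frac{dt}{t^2},$$

and let $\mathcal E_a^\circ$ be the part of the sum with $i\ne j$.

Let $t_2=1/(N\sqrt\varrho)$. Since $Q\le P/p$, we have $Q(\xi_V(t_2)\ge k)\le(nt_2)^k/p\le\varrho^{k/2-m}$. So every moment of $\xi_V(t_2)$ is bounded under $Q$. For general $t$, Chernoff's bound gives $Q(\xi_V(t)\ge z)\le e^{2n\min(t,1)-z}/p$, and therefore

$$\|\xi_V(t)\|_{L^{2j}(Q)}\le2n\min(t,1)+m\log(1/\varrho)+C_j.$$

Split the integral at $t_2$ and use Minkowski's inequality. For all $K>0$ and $j\ge1$,

$$\|\mathcal E_{K/N}/N\|_{L^j(Q)}\le C_j\big(K^{-1}+\varrho+\sqrt\varrho\log^2(1/\varrho)\big)=C_j/K+o(1).\tag{19}$$

On $\{V_{(1)}>K/N\}$ we have $\mathcal E=\mathcal E_{K/N}$, so (T) implies (E). By Theorem 3, properties (E), (U), (A) and (T) are equivalent.

It remains to treat (P). Write $\hat p=(N)_nN^{-n}\check p+\hat p_{\rm rep}$, where $\hat p_{\rm rep}$ comes from resamples with a repeated index. Note that $(N)_nN^{-n}\to1$. Fix $K$, put $a=K/N$, and let $\Omega_K$ be the event that all data ranks exceed $a$. Then $P(\Omega_K)\to e^{-K}$. We claim that

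$$E[\hat p_{\rm rep}\mid\Omega_K]\le(1-a)^{-n}p\sum_{j=1}^mE_Q(\mathcal E_a^\circ/N)^j+\varrho^{m+1}.\tag{20}$$

A resample partitions $\{1,\dots,n\}$ into blocks of equal indices. It has fewer than $n-m$ blocks with probability at most $\binom n{m+1}(n/N)^{m+1}\le\varrho^{m+1}$. A given partition with $n-j$ blocks has probability at most $N^{-j}$. Given $\Omega_K$, its blocks receive independent ranks, uniform on $(a,1)$.

Let $i^*$ be the least element of the block containing $i$. For each $i\ne i^*$, replace $v_i$ by an independent uniform variable on $(0,v_{i^*})$. This preserves membership in $A$. So the conditional probability of $A$, given the partition, is at most

$$(1-a)^{-n}\int_A\prod_{i\ne i^*}\frac1{\max(v_i,v_{i^*},a)}\,dv.$$

Different partitions give different terms in the expansion of $(\mathcal E_a^\circ)^j$. Summing over them proves (20).

On $\{V_{(2)}>K'/N\}$ we have $\mathcal E_a^\circ\le\mathcal E_{K'/N}$. If $1/V_{(2)}=o_Q(N)$, then (19) shows that $\mathcal E_a^\circ/N$ tends to zero in probability and is bounded in every $L^j(Q)$. The right side of (20) is then $o(p)$. Letting $K\downarrow0$, we conclude that

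$$1/V_{(2)}=o_Q(N)\quad\Longrightarrow\quad\hat p=\check p+o_P(p).\tag{21}$$

In particular, (T) implies (P).

If (T) fails, then $Q(V_{(1)}\le K_0/N)\ge\eta>0$ along a subsequence, for some $K_0$. We have $E[\check p\mid\Omega_K]=(1-a)^{-n}p\,Q(V_{(1)}>a)$. By (19) and (20), for a large fixed $K\ge K_0$,

$$\limsup E[\hat p/p\mid\Omega_K]\le1-\eta+\sum_{j=1}^m(C_j/K)^j\le1-\eta/2$$

along this subsequence. By Markov's inequality, $P(\hat p/p\le1-\eta/4)$ stays away from zero. So (P) fails. $\square$

### Proof of Theorem 5.

Keep the notation of the proof of Theorem 1, with $\mu=0$. Choose $\epsilon\in(0,1/2)$ with $2\epsilon^{1-k'}<1-2/\alpha$.

First suppose that $N\bar F(\epsilon x)\to0$ along a subsequence. Then (7) fails. The laws $\tilde F_{\epsilon x}$ form a thinning with $p(\tilde F_{\epsilon x})=o(p)$, so (A), (U) and (E) fail. With probability tending to 1, all data are at most $\epsilon x$. Take $\lambda=2R(x)/x\to0$. The law of large numbers, (10) and Markov's inequality give

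$$E_{\hat F_N}e^{\lambda X}\le1+\lambda\,o_P(1)+\lambda^2O_P(1)=1+o_P(\lambda).$$

Since $x$ is proportional to $n$, Chernoff's bound yields $\hat p\le e^{-(2-o_P(1))R(x)}=o_P(p)$. So (P) fails as well.

Otherwise $\log N\ge R(\epsilon x)-C$. We have $R(\epsilon x)/\log n\to\alpha>2$, and $R(\epsilon x)\ge\epsilon R(x)$ by (9). Also $\log(1/p)\le R(x)+C$. So Theorem 4 applies.

Since $\bar F(M_n)\le V_{(1)}\le\bar F(M_n-)$, we have $-\log V_{(1)}=R(M_n)+o_Q(1)$. By (11), property (T) holds exactly when $\log(Nq)-\nu Z-W\to\infty$ in probability. This is (7). If $\nu=O(1)$, then $q=\Theta(p/n)$ by Theorem 1.

Finally, assume (H1) and $Np/n\to\tau$. The hypotheses of Theorem 4 hold, and $Q(V_{(2)}\le K/N)\le(nK/N)^2/p\to0$. So (21) applies. Let $\Xi=\#\{i\le n:X_i>x\}$. Then

$$E|1\{S_n>x\}-\Xi|=p+n\bar F(x)-2p\,Q(M_n>x)=o(p).$$

Averaging over subsets of the data gives $\check p=(n/N)\,\#\{\text{data above }x\}+o_P(p)$. The count is binomial with mean $N\bar F(x)\to\tau$, which gives the Poisson limit. $\square$

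### Proof of Theorem 6.

Take the data from one infinite i.i.d. sequence. By the strong law, Lemma 1 applies almost surely to $G_n=\hat F_N$. With $\bar\Xi$ the data average of $(X-b)Y$,

$$\hat p/p=\bar Y^n\big(e^{-n(\bar\Xi/\bar Y)^2/(2s^2)}+o(1)\big).\tag{22}$$

*Sufficiency.* Split $Y$ according to whether $nY\le N$. Bound the first part in $L^2$ and the second in $L^1$. This gives

$$nE|\bar Y-1|\le\sqrt D+2D.$$

For $(X-b)Y$, split also at $|X-b|=\eta\sqrt n$. This gives

$$\sqrt n\,E|\bar\Xi|\le\eta(\sqrt D+2D)+2\eta^{-1}E\big[(X-b)^2Y;|X-b|>\eta\sqrt n\big].$$

If $D=O(1)$, let $n\to\infty$ and then $\eta\downarrow0$ to get $\sqrt n\,\bar\Xi=o_P(1)$. Then (22) gives the stated expansion of $\log(\hat p/p)$. In particular, (8) implies (P).

To prove (E), let $f(v)$ be $Y1\{nY\le N\}$ as a function of the rank, extended by zero for $v\ge1$. Then $\|f\|^2\le ND/n^2$. By Lemma 1, the $Q$-densities of $V_1$ and $(V_1,V_2)$ are at most $CY_1$ and $CY_1Y_2$, where $Y_i$ is the value of $Y$ at $X_i$.

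Let $\Omega$ be the event that $nY_i\le N$ and $V_i>1/N$ for all $i$. Then $Q(\Omega^c)\le C(D+\sqrt D)$. By the Cauchy–Schwarz and Hardy inequalities,

$$E_Q[\mathcal E;\Omega]\le Cn\int_{1/N}^1\frac{f(v)}v\,dv+Cn^2\int_0^\infty\Big(\frac1t\int_0^tf\Big)^2dt\le CN(\sqrt D+4D).$$

So (8) implies (E), and hence (U) and (A).

*Necessity.* Suppose $D\ge c>0$ along a subsequence. The function $d(t)=E[tY\min(1,tY)]$ is continuous and strictly increasing, with $d(0)=0$ and $D=Nd(n/N)$. Choose $t\le n/N$ with $Nd(t)=c$. Then $t\to0$.

Let $dG_n/dF=e^{-tY}/Ee^{-tY}$. This is a thinning, because for large $n$

$$\chi^2(G_n\|F)\le2E[\min(1,tY)^2]\le2c/N.$$

Put $\Delta=1-E_{G_n}Y$. For some constants $c_1,c_2>0$,

$$\Delta\ge E[(Y-1)(e^{-t}-e^{-tY})]\ge c_1E[Y\min(1,tY);X\ge b]\ge c_1P(X\ge b)\frac{d(t)}t=\frac{c_2}{tN}\ge\frac{c_2}n.$$

The second inequality holds because the integrand is nonnegative and $Y\ge e^I$ on $\{X\ge b\}$. The third holds because $Y\min(1,tY)$ increases with $X$.

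Lemma 1 applies to $G_n$ by dominated convergence, and gives $\limsup p(G_n)/p\le e^{-c_2}$. So (A) fails, and with it (U) and (E).

Finally, $ze^{-z}\le\min(1,z)$ gives

$$\mathrm{Var}_{G_n}\bar Y\le2d(t)/(t^2N)=2c/(tN)^2=O(\Delta^2).$$

By Cantelli's inequality, the event $\{\bar Y\le1-\Delta/2\}$ has $G_n$-probability bounded away from zero. By (15), the same is true under $F$. On this event, (22) gives $\hat p/p\le e^{-c_2/2}+o_P(1)$. So (P) fails. $\square$
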